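# Non-interacting fermions beyond the edge of a $d$-dimensional trap: universal correlations in the forbidden region and the outermost particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ non-interacting fermions in a confining potential $V$ on $\mathbb R^d$, in the canonical ensemble and in the semiclassical limit $\hbar\to0$. Dean, Le Doussal, Majumdar and Schehr found that a universal Airy-type kernel governs the correlations in a window of width $\hbar^{2/3}$ at the edge $V=\mu$. We prove that this description, corrected by a classical action, stays valid up to a small macroscopic distance into the forbidden region, where the density is exponentially small. The trap needs no symmetry, but it must be $C^2$ with non-zero gradient near the points considered and near some point of the edge. Relative to the product of the local densities, the error is $O(\min\{\hbar/T,\ \hbar^{1/3}+\sqrt{V-\mu}\})$, uniformly for temperatures $0\le T\le1$. For the kernel at $T=0$ this order is optimal. We deduce Poisson statistics and a Gumbel law for the outermost fermions. For $d\ge2$ and homogeneous traps that are positive and $C^2$ away from the origin, this holds along every sequence of temperatures. For the one-dimensional oscillator we obtain the interpolation between two Gumbel regimes that those authors left open.

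## I. Introduction

### A. Overview

A trapped Fermi gas fills the region where the potential lies below the chemical potential. At the boundary of this region the local density approximation fails. Dean, Le Doussal, Majumdar and Schehr [1] showed, by physical arguments, that the correlations there are determinantal. Their kernel depends only on the dimension and on a reduced temperature.

Deleporte and Lambert [2] proved this at $T=0$ for smooth potentials. Their error is additive, of order $\hbar^{1/3}$, on bounded sets of the rescaled variables. At positive temperature, the one-dimensional oscillator was treated by Johansson [3] in the grand canonical ensemble and by Liechty and Wang [4] in the canonical one.

Such estimates say nothing once the rescaled density drops below the error. This matters for extreme statistics. In dimension $d\ge2$ the edge contains about $\hbar^{-2(d-1)/3}$ windows. At low temperature the outermost fermion therefore sits where the rescaled density is about $\hbar^{2(d-1)/3}$. A Gumbel law for isotropic traps was derived in Ref. [5], at a physical level of rigor, using the edge profile in this range.

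Asymptotics with relative error are available for the isotropic oscillator [6], in one dimension at $T=0$ [7], and for unitary random matrix ensembles [8]. For general traps in $d\ge2$, Agmon estimates [9] give upper bounds. We have found no earlier asymptotics that connect the edge window to the forbidden region for such traps.

The purpose of this paper is to prove these asymptotics, uniformly in the temperature and at fixed particle number. As in Ref. [1], we start from the Euclidean propagator. We use it to tilt the local density of states, as in Cramér's method for large deviations [10]. The tilted measure is the energy distribution of a nearly Gaussian wave packet, which we compare with that for a linear potential.

The tools are classical: Laplace's method for path integrals [11], the propagation of wave packets [12], and Esseen's inequalities [10]. The last play the role of the Tauberian argument in Ref. [2].

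### B. Model

In units $2m=k_B=1$ the one-body Hamiltonian is $H=-\hbar^2\Delta+V$. A change of scale turns the large $N$ limit of Ref. [1] into the limit $\hbar\to0$.

Throughout, $V\ge0$ is locally Hölder continuous, and $V(x)\ge c|x|^p$ for large $|x|$, with $p>0$. We call a compact set $\mathcal C$ *regular* if $V$ is $C^2$ and $\nabla V\ne0$ on a neighborhood of it.

Let $\epsilon_1\le\epsilon_2\le\cdots$ be the eigenvalues of $H$, with real orthonormal eigenfunctions $\psi_k$. In the canonical ensemble, a set $I$ of $N$ levels is occupied with weight proportional to $\exp(-\sum_{k\in I}\epsilon_k/T)$. At $T=0$ all sets of minimal energy have equal weight. The positions then follow the squared Slater determinant, and $R_n$ denotes their $n$-point correlation function.

Put $f(E)=1/(1+e^{E/T})$, with $f=\mathbf 1_{(-\infty,0]}$ at $T=0$, and
$$K_\mu(x,x')=\sum_kf(\epsilon_k-\mu)\psi_k(x)\psi_k(x'),\qquad \mathcal N(\mu)=\operatorname{Tr}K_\mu .$$
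The chemical potential $\mu_N$ solves $\mathcal N(\mu_N)=N$. At $T=0$ we set $\mu_N=\epsilon_N$.

For an affine potential $L$ with $|\nabla L|=g$, the corresponding kernel is exactly the universal edge kernel of Ref. [1]:
$$K^L_\mu(x,x')=\frac1{w^d}\int\frac{du}{1+e^{-bu}}\int\frac{d^{d-1}k}{(2\pi)^{d-1}}\,e^{ik\cdot(a_\perp-a'_\perp)}\operatorname{Ai}(a_1+k^2+u)\operatorname{Ai}(a'_1+k^2+u).\tag{1}$$
Here $w=(\hbar^2/g)^{1/3}$, $b=gw/T$ and $a_1=(L(x)-\mu)/gw$, while $a_\perp$ is the component of $x/w$ orthogonal to $\nabla L$. We write $P(r,g)$ for the density $K^L_\mu(x,x)$ at a point where $L(x)-\mu=r$.

### C. Outline and summary of the main results

For $x$ near a regular set $\mathcal C$ and small $t$, define
$$S_t(x)=\min_{\gamma(0)=x}\int_0^t\Big(\tfrac14|\dot\gamma|^2+V(\gamma)\Big)d\sigma .$$
The minimizer is unique (Section III), and we call its free endpoint $q_t(x)$.

Given $x_0\in\mathcal C$ with $V(x_0)\ge\mu$, let $t$ be the first time, not less than $\hbar^{1/3}$, at which $V(q_t(x_0))\le\mu$. If $\hbar/2T$ is smaller, take $t=\hbar/2T$ instead. Then
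$$t\asymp\min\big\{\hbar/T,\ \hbar^{1/3}+\sqrt{V(x_0)-\mu}\big\}.\tag{2}$$
With $q=q_t(x_0)$, $\mathbf g=\nabla V(x_0)$ and $g=|\mathbf g|$, set
$$L(x)=V(q)+g^2t^2+\mathbf g\cdot(x-x_0),\qquad \Lambda(x)=\exp\frac{tL(x)-g^2t^3/3-S_t(x)}{\hbar}.$$

**Theorem 1.** *Fix a regular set $\mathcal C$, $M>0$ and $n\ge1$. There are $c_0,\hbar_0>0$ such that the following holds for $\hbar\le\hbar_0$ and $0\le T\le1$. Let $x_0\in\mathcal C$ and $\mu\le V(x_0)$ satisfy $\min\{\hbar/T,\sqrt{V(x_0)-\mu}\}\le c_0$. Then, for points within distance $M\sqrt{\hbar t}$ of $x_0$,*
$$K_\mu(x,x')=\Lambda(x)\Lambda(x')\Big[K^L_\mu(x,x')+O(t)\sqrt{K^L_\mu(x,x)K^L_\mu(x',x')}\Big].\tag{3}$$
*If moreover $\mu=\mu_N$ and $\mu\in V(\mathcal C)$, then*
$$R_n(x_1,\dots,x_n)=\prod_i\Lambda(x_i)^2\Big[\det K^L_\mu(x_i,x_j)+O(t)\prod_iK^L_\mu(x_i,x_i)\Big].\tag{4}$$
*The constants depend only on $V,\mathcal C,M,n$.*

At every temperature the theorem covers a collar of fixed width outside the regular part of the edge. For $T\ge\hbar/c_0$ it covers all of $\mathcal C\cap\{V\ge\mu\}$.

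**Corollary 2.** *Keep the assumptions of Theorem 1, decreasing $c_0$ if necessary.*

*(i) If $t^5\le c_0\hbar$, then (3) and (4) hold with $\Lambda=1$, with $L$ replaced by the tangent plane of $V$ at $x_0$, and with error $O(t+t^5/\hbar)$.*

*(ii) Let $T=0$ and $r=V(x_0)-\mu\ge C\hbar^{2/3}$, with $C$ large. Let $d_A$ be the distance from $x_0$ to $\{V\le\mu\}$ in the Agmon metric $\sqrt{V-\mu}\,|dx|$. Then*
$$K_\mu(x_0,x_0)=\frac{g^{(d+1)/2}\,e^{-2d_A/\hbar}}{(8\pi)^{(d+1)/2}\,\hbar^{(d-1)/2}\,r^{(d+3)/4}}\Big[1+O\big(r^{1/2}+\hbar^{1/2}r^{-3/4}\big)\Big].\tag{5}$$
*The same formula holds for $R_1(x_0)$ under the additional assumption of (4).*

For $x_0$ on the edge and $T=O(\hbar^{2/3})$, part (i) is the edge formula of Ref. [1], with error $O(\hbar^{1/3})$. It also shows that this formula needs no correction as long as $V-\mu\ll\hbar^{2/5}$ or $T\gg\hbar^{4/5}$.

We turn to the outermost fermions. Consider a sequence with
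$$N\to\infty,\qquad\hbar\to0,\qquad T\to0,\qquad \mu+dT\ln(1/\hbar)\to U_0,\tag{6}$$
where $\mu=\mu_N$ and $T=0$ is allowed. Assume that $\{V=U_0\}$ is non-empty and regular, and let $\bar g$ be the maximum of $|\nabla V|$ on it. Put $U_+=\mu+dT\ln(1/\hbar)+\hbar^{1/2}$. Call a sequence of levels $U$ *admissible* if
$$U\to U_0,\qquad U\le U_+,\qquad (U-\mu)/(T+\hbar^{2/3})\to\infty .$$
Define
$$\lambda(U)=\max\Big\{T,\frac{\hbar\bar g}{2\sqrt{U-\mu}}\Big\},\qquad \mathcal I(U)=\lambda(U)\int_{V=U}P(U-\mu,|\nabla V|)\,\frac{dS}{|\nabla V|}.$$

**Theorem 3.** *Under these assumptions, let $d\ge2$, or let $d=1$ and $T/\hbar^{2/3}\to\infty$.*

*(a) The equation $\mathcal I(U_*)=1$ has an admissible solution. For any such solution and every $\xi\in\mathbb R$,*
$$\Pr\Big[\max_iV(x_i)\le U_*+\xi\lambda(U_*)\Big]\to e^{-e^{-\xi}} .$$
*With probability tending to one, no fermion lies in $\{V>U_+\}$.*

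*(b) Let $U$ be admissible, and let $\Omega\subset\{U\le V\le U_+\}$ be Borel sets with $\int_\Omega P(V-\mu,|\nabla V|)\,dx\to\bar n<\infty$. Then the number of fermions in $\Omega$ converges in law to a Poisson variable of mean $\bar n$.*

For homogeneous traps, (6) can always be arranged by a dilation (Section V C).

Section II compares the canonical and grand canonical correlations. Section III introduces the tilted representation of the kernel. Section IV proves Theorem 1 and Corollary 2 and examines their optimality. Section V treats the outermost fermions, and Section VI lists open problems. Two propagator estimates are proved in the Appendices.

## II. Correlations at fixed particle number

We need an equivalence of ensembles that survives when the correlations are exponentially small. A two-sided inequality provides it. Related bounds for a single occupation number appear in Ref. [13].

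Let $N>n$. Put $(\mu_-,\mu_+)=(\mu_{N-n},\mu_{N+1})$ for $T>0$, and $(\mu_-,\mu_+)=(\mu_N-\hbar,\mu_N)$ for $T=0$.

**Lemma 4.** *For all $x_1,\dots,x_n$,*
$$\det K_{\mu_-}(x_i,x_j)\le R_n(x_1,\dots,x_n)\le\det K_{\mu_+}(x_i,x_j).$$

*Proof.* By the Cauchy–Binet formula,
$$R_n=\sum_{|I|=n}\Pr[I\text{ is occupied}]\ \big|\det\psi_k(x_j)\big|^2,$$
where $k$ ranges over $I$. The same formula gives $\det K_\nu$, with weights $\prod_{k\in I}f(\epsilon_k-\nu)$. It suffices to compare the weights, which is immediate at $T=0$.

For $T>0$ put $z_k=e^{-\epsilon_k/T}$. Let $e^I_j$ be the elementary symmetric functions of $(z_k)_{k\notin I}$. Put $r^I_j=e^I_{j-1}/e^I_j$, with $r_0^I=0$, and write $r_j=r_j^\emptyset$. By Newton's inequalities, $r^I_j$ is non-decreasing in $j$.

If $I'=I\cup\{k\}$ with $k\notin I$, then $e^I_j=e^{I'}_j+z_ke^{I'}_{j-1}$. Hence $r^{I'}_{j-1}\le r^I_j\le r^{I'}_j$, and by induction $r_j\le r^I_j\le r_{j+|I|}$.

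Given that $I$ is occupied, the level $k$ is occupied with probability
$$\frac{z_kr}{1+z_kr}=f(\epsilon_k-T\ln r),\qquad r=r^{I'}_{N-|I|}\in[r_{N-|I|},\,r_{N+1}].$$
Taking $I=\emptyset$ and summing over $k$ gives $T\ln r_N\le\mu_N\le T\ln r_{N+1}$ for every $N$. Therefore $T\ln r\in[\mu_-,\mu_+]$ whenever $|I|<n$. Multiplying $n$ such conditional probabilities proves the lemma. ∎

## III. Representation of the kernel by a tilted propagator

### A. The optimal path

Fix a small $\rho>0$ such that the closed $5\rho$-neighborhood of $\mathcal C$ is regular. Multiplying $V$ by a cutoff gives a compactly supported $C^2$ function $W$, with $0\le W\le V$ and $W=V$ on that neighborhood.

For $t\le t_0$ small, the action with potential $W$ is coercive and strictly convex, because $\int|\delta\gamma|^2\le t^2\int|\delta\dot\gamma|^2$. Its minimizer satisfies $\ddot\gamma=2\nabla W(\gamma)$ and $\dot\gamma(t)=0$. Equivalently, it is the fixed point of the contraction
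$$\gamma(\sigma)=x-2\int_0^t\min(\sigma,\sigma')\nabla W(\gamma(\sigma'))\,d\sigma' .$$
It stays within $O(t^2)$ of $x$. Since $W\le V$, it is also the unique minimizer for $V$. Iterating the contraction gives
$$\begin{aligned}q_t(x)&=x-t^2\nabla V(x)+O(t^4),\\ S_t(x)&=tV(x)-\tfrac13t^3|\nabla V(x)|^2+O(t^5),\\ q_t(x)-q_t(x_0)&=x-x_0+O(t^2|x-x_0|).\end{aligned}\tag{7}$$
In particular $V(q_t(x_0))=V(x_0)-g^2t^2+O(t^4)$. This proves (2), and shows that the time in Theorem 1 is at most $t_0$ when $c_0$ is small.

### B. The tilted density of states

In the rest of this section and in Section IV A, $t$ is any time with $\hbar/2\le t\le\min\{t_0,\hbar/2T\}$, and $q=q_t(x_0)$. Put
$$\ell=\sqrt{\hbar t},\qquad\eta=\sqrt{\hbar/t},\qquad t'=\min\{t,\hbar/2T-t\},\qquad m=\min\{1,\eta/t'\}.$$
Thus $\ell\eta=\hbar$, and $m=1$ if $t'=0$. Define
$$F(E)=e^{2tE/\hbar}f(E),\qquad u_x=(8\pi\ell^2)^{d/4}e^{S_t(x)/\hbar}\,e^{-tH/\hbar}(x,\cdot).$$
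Expanding in eigenfunctions gives, for every $\nu$, the exact identity
$$K_\nu(x,x')=(8\pi\ell^2)^{-d/2}e^{(2t\nu-S_t(x)-S_t(x'))/\hbar}\,\langle u_x,F(H-\nu)u_{x'}\rangle .\tag{8}$$

The function $F$ is unimodal and satisfies $0\le F(E)\le e^{-2t'|E|/\hbar}$. On one of the two half-lines it is at least half this bound. When $t=\hbar/2T$ we have $F=1-f$, and so
$$F(E)=\frac12+\int_0^\infty\frac{\sin(\tau E/\hbar)}{2t\sinh(\pi\tau/2t)}\,d\tau .\tag{9}$$

Introduce the normalized Gaussians and the norm
$$G_z(x)=(2\pi\ell^2)^{-d/4}e^{-|x-q-z|^2/4\ell^2},\qquad \|v\|_*=\|v\|+\eta^{-2}\big\|(|x-q|^2-\hbar^2\Delta)v\big\| .$$
Let $\chi$ be a smooth cutoff supported in $B(q,\rho)$ and equal to one on $B(q,\rho/2)$. The next lemma is proved in Appendix A.

**Lemma 5.** *For $x=x_0+z$ with $|z|\le M\ell$, we have $u_x=\chi G_z+v+v'$. Here $v$ is supported in $B(q,\rho)$, $\|v\|_*\le Ct^2$, and $\|v'\|\le Ce^{-c/\ell^2}$.*

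### C. The linear potential

For the affine potential $L$ and $\operatorname{Re}t>0$, the propagator is
$$(4\pi\hbar t)^{-d/2}\exp\Big\{-\frac1\hbar\Big[\frac{|x-x'|^2}{4t}+\frac t2\big(L(x)+L(x')\big)-\frac{g^2t^3}{12}\Big]\Big\}.\tag{10}$$
This is the Laplace transform of the spectral density in (1); see Eq. (2.1) of Ref. [3]. As a function of $x'$ it is a Gaussian centered at $x-t^2\mathbf g$.

For a slope $\mathbf a$ with $a=|\mathbf a|\asymp1$, put
$$H_{\mathbf a}=-\hbar^2\Delta+V(q)+\mathbf a\cdot(x-q),\qquad Q^{\mathbf a}_\nu(z,z')=\langle G_z,F(H_{\mathbf a}-\nu)G_{z'}\rangle .$$
After a translation, the analogue of (8) for $x=x_0+z$ and $x'=x_0+z'$ reads
$$K^L_\nu(x,x')=(8\pi\ell^2)^{-d/2}e^{(2t\nu-tL(x)-tL(x')+2g^2t^3/3)/\hbar}\,Q^{\mathbf g}_\nu(z,z').\tag{11}$$
Evaluating (10) at time $2t+i\tau$ gives, with $E=V(q)-\nu$,
$$\langle G_z,e^{-i\tau(H_{\mathbf a}-\nu)/\hbar}G_{z'}\rangle=\Big(1+\frac{i\tau}{2t}\Big)^{-d/2}\exp\Big\{-\frac1\hbar\Big[\frac{|z-z'|^2}{4(2t+i\tau)}+i\tau\Big(E+\mathbf a\cdot\frac{z+z'}2\Big)+a^2\Big(\frac{t\tau^2}2+\frac{i\tau^3}{12}\Big)\Big]\Big\}.\tag{12}$$
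Consequently
$$Q^{\mathbf g}_\nu(z,z)=\mathbb E\,F(E+\mathbf g\cdot z+g\ell\,\Xi_\kappa),\qquad\kappa=\frac\eta{gt},\tag{13}$$
where $\mathbb E\,e^{-i\theta\Xi_\kappa}=(1+i\kappa\theta/2)^{-d/2}e^{-\theta^2/2-i\kappa\theta^3/12}$.

The density $p_\kappa$ of $\Xi_\kappa$ is real analytic and depends continuously on $\kappa$. The density $p_0$ is standard Gaussian, and Fourier inversion gives $\sup|p_\kappa-p_0|\le C\kappa$. As $\kappa\to\infty$, the variable $\Xi_\kappa/\kappa$ converges to a gamma law.

**Lemma 6.** *Assume that $t\ge\hbar^{1/3}$ or $t=\hbar/2T$. Let $|z|,|z'|\le M\ell$, and let $|\mathbf a-\mathbf g|\le g/2$.*

*(i) We have $|Q^{\mathbf g}_\nu|\le Cm$ and $|Q^{\mathbf a}_\nu-Q^{\mathbf g}_{\nu'}|\le Cm\,\big(|\mathbf a-\mathbf g|+t|\nu-\nu'|/\hbar\big)$.*

*(ii) Suppose that $E\ge-C\ell$, and that $E\le0$ unless $t=\hbar/2T$. Then $Q^{\mathbf g}_\nu(z,z)\ge cm$.*

*Proof.* With $\theta=|\tau|/\eta$, the function (12) is bounded by $e^{-c\theta^2}$. Its gradient in $\mathbf a$ is bounded by $C(\theta+\theta^2+\theta^3\eta/t)e^{-c\theta^2}$.

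*Case $t\ge\hbar^{1/3}$.* Here $\eta\le t$ and $m\ge\eta/t$. The spectral measure with transform (12) has a density bounded by $C/\ell$. Since $F\le1$ and $\int F\le\hbar/t'$, we get $|Q|\le Cm$.

The total variation of $F$ is at most $2$. So the Lipschitz constant in $\nu$ is at most $C/\ell\le Cmt/\hbar$. Changing the slope changes the density by $O(|\mathbf a-\mathbf g|/\ell)$ and the distribution function by $O(|\mathbf a-\mathbf g|)$. These two bounds together give the remaining part of (i).

For (ii), note that $\kappa$ is bounded. An interval $J$ of length at least $c\kappa$, contained in a fixed bounded set, satisfies $\Pr[\Xi_\kappa\in J]\ge c'|J|$. For small $\kappa$ this follows by comparison with $p_0$. For the other values it follows from compactness, since an analytic density cannot vanish on an interval.

If $t'>0$, then $|E|\le C\ell$, and $F\ge c$ on an interval of length $m\ell$ with an endpoint at $0$. If $t'=0$, then $F\ge1/2$ on $[0,\infty)$. In both cases (13) gives (ii).

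*Case $t=\hbar/2T<\hbar^{1/3}$.* Here $m=1$ and $|F'|\le2t/\hbar$. The gradient of (12) is at most $C(|\tau|/t+|\tau|^3/t^3)$, so (9) gives (i).

For (ii), we have $g\ell\,\Xi_\kappa=\eta^2\Xi_\kappa/\kappa$ and $\ell\le\eta^2$. The laws of $\Xi_\kappa/\kappa$, for $c\le\kappa\le\infty$, form a compact family, and each has support unbounded above. Hence the argument of $F$ in (13) is positive with probability at least $c$. ∎

## IV. Kernel and correlations at and beyond the edge

### A. Energy distribution of a wave packet

Call $v$ a *smooth packet* if it is supported in $B(q,\rho)$ and $v(q+\ell\zeta)=\ell^{-d/2}\varphi(\zeta)$, with $\varphi$ in a fixed bounded subset of Schwartz space. The functions $\chi G_z$ with $|z|\le M\ell$ are examples. Write $\langle\theta\rangle=(1+\theta^2)^{1/2}$ and $\omega(\tau)=t|\tau|+|\tau|^3/t$. The next lemma is proved in Appendix B.

**Lemma 7.** *Let $q$ be within $\rho$ of $\mathcal C$, let $\mathbf a=\nabla V(q)$, and let $\hbar/2\le t\le t_0$. There is a constant $\tau_0>0$ such that, for $|\tau|\le\tau_0$ and $v$ supported in $B(q,\rho)$,*
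$$|\langle v,e^{-i\tau H/\hbar}v\rangle|\le C\langle\tau/\eta\rangle^{-2}\|v\|_*^2 .\tag{14}$$
*If $v$ is a smooth packet, its spectral density for $H_{\mathbf a}$ is at most $C/\ell$, and for $|\tau|\le\tau_0$,*
$$|\langle v,(e^{-i\tau H/\hbar}-e^{-i\tau H_{\mathbf a}/\hbar})v\rangle|\le C\omega(\tau)\langle\tau/\eta\rangle^{-2}+C|\tau|\eta^2 .\tag{15}$$

We use two inequalities of Esseen [10, Chapters III and V]. Let $\pi$ be a finite measure, with transform $\phi(\tau)=\int e^{-i\tau E/\hbar}d\pi$. Then
$$\pi(J)\le C\int_{-\tau_0}^{\tau_0}|\phi|\,d\tau\qquad\text{for intervals with }|J|\le\hbar .\tag{16}$$
If a second measure $\pi'$ has the same mass, transform $\phi'$, and a density at most $B$, then for every interval $J$,
$$|\pi(J)-\pi'(J)|\le C\int_{-\tau_0}^{\tau_0}\frac{|\phi-\phi'|}{|\tau|}\,d\tau+C\hbar B .\tag{17}$$
In both inequalities $C$ depends only on $\tau_0$.

Apply (17) to the spectral measures $\pi,\pi'$ of a smooth packet for $H$ and $H_{\mathbf a}$. When $t\ge\hbar^{1/3}$, Lemma 7 gives
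$$\sup_J|\pi(J)-\pi'(J)|\le C\big(t\eta+\eta^2/t+\eta^2+\eta\big)\le C\eta .\tag{18}$$

**Proposition 8.** *Let $x=x_0+z$ and $x'=x_0+z'$, with $|z|,|z'|\le M\ell$. For every $\nu$,*
$$K_\nu(x,x)\le Cm\,(\hbar t)^{-d/2}e^{2(t\nu-S_t(x))/\hbar}.\tag{19}$$
*If $t\ge\hbar^{1/3}$ or $t=\hbar/2T$, then also*
$$\langle u_x,F(H-\nu)u_{x'}\rangle=Q^{\mathbf g}_\nu(z,z')+O(tm).\tag{20}$$

*Proof.* Let $v$ be supported in $B(q,\rho)$. By (14) and (16), its spectral measure gives mass at most $C\eta\|v\|_*^2$ to each interval of length $\hbar$. Sum the bound $F\le e^{-2t'|E|/\hbar}$ over such intervals, or use $F\le1$. This yields
$$\langle v,F(H-\nu)v\rangle\le Cm\|v\|_*^2 .$$
We have $tm\ge\min\{t,\eta\}\ge\ell^2$, so terms of size $e^{-c/\ell^2}$ are $O(tm)$. Lemma 5 and (8) now give (19).

Since $F\ge0$, the Cauchy–Schwarz inequality lets us replace $u_x,u_{x'}$ in (20) by $\chi G_z,\chi G_{z'}$, at a cost $O(tm)$. By polarization, it remains to compare $\langle v,F(H-\nu)v\rangle$ with $\langle v,F(H_{\mathbf a}-\nu)v\rangle$ for real smooth packets $v$, where $\mathbf a=\nabla V(q)$.

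If $t\ge\hbar^{1/3}$, we use that the superlevel sets of $F$ are intervals. Then (18) bounds the difference by $C\eta\le Ctm$.

If $t=\hbar/2T$, then (9) and (15) bound it by $C(t^2+t\eta^2+e^{-c/t})\le Ctm$.

Finally, remove $\chi$ and replace $\mathbf a$ by $\mathbf g$. By (7) and Lemma 6(i), this costs $O(tm)$. ∎

### B. Proof of Theorem 1

Take $t$ as in the theorem, and put $E=V(q)-\mu$.

- If $t>\hbar^{1/3}$, then $E\ge0$.
- If $t\le\hbar^{1/3}$, then $E\ge-Ct^2\ge-C\ell$.
- Unless $t=\hbar/2T$, we have $t\ge\hbar^{1/3}$ and $E\le0$.

So Lemma 6(ii) applies, and $Q^{\mathbf g}_\mu(z,z)\asymp m$.

Write $D=\big(K^L_\mu(x,x)K^L_\mu(x',x')\big)^{1/2}$. Combining (8), (11), (20) and Lemma 6(i), we obtain for $|\nu-\mu|\le\hbar/t$
$$\frac{K_\nu(x,x')}{\Lambda(x)\Lambda(x')}=K^L_\nu(x,x')+O(t)D,\qquad K^L_\nu(x,x')=K^L_\mu(x,x')+O\Big(\frac{t|\nu-\mu|}\hbar\Big)D .\tag{21}$$
The case $\nu=\mu$ is (3).

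To prove (4) we show that
$$\mu_+-\mu_-=O(\hbar)\qquad\text{when }\mu_N\in V(\mathcal C).\tag{22}$$
This is trivial at $T=0$, so let $T>0$.

Let $E'$ be within a small fixed distance of $V(\mathcal C)$. Since $\nabla V\ne0$, there is a point $q$ within $\rho$ of $\mathcal C$ with $V(q)=E'$. Apply (18) to $\chi G_0$ at this point, with $t=t_0$.

For fixed $A$ and small $\hbar$, (12) shows that $\pi'((E',E'+A\hbar])\ge cA\eta$, with $c$ independent of $A$. If $A=A_0$ is large, this exceeds the error in (18). Hence every such interval of length $A_0\hbar$ contains an eigenvalue of $H$.

Now
$$\mathcal N(\nu+A\hbar)-\mathcal N(\nu)=\int-f'(E'-\nu)\ \#\{k:E'<\epsilon_k\le E'+A\hbar\}\,dE' .$$
As $T\le1$, this is at least $c\lfloor A/A_0\rfloor$ for $\nu$ near $V(\mathcal C)$. Taking $A$ large in terms of $n$ proves (22), and also shows that $N>n$.

By (21) and (22), both kernels $K_{\mu_\pm}$ satisfy (3) with the same right side. Since $|K^L_\mu(x,x')|\le D$, expanding the determinants in Lemma 4 gives (4). ∎

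### C. Proof of Corollary 2, and optimality

For (i), Eq. (7) shows that $L$ differs from the tangent plane by a constant $O(t^4)$. This amounts to a shift of $\mu$, which costs $O(t^5/\hbar)$ by (21). Moreover, (7) gives
$$\ln\Lambda=O\big((t^5+t\ell^2+t^3\ell)/\hbar\big)=O(t^2+t^5/\hbar).$$
This proves (i).

In (ii) we have $V(q)=\mu$ and $t=(1+O(r))\sqrt r/g$. We claim that $S_t(x_0)-t\mu=d_A$.

By conservation of energy, $|\dot\gamma|^2/4=V-\mu$ along the minimizer. So $S_t(x_0)-t\mu$ is its Agmon length, which is at least $d_A$. Conversely, run any path from $x_0$ at speed $2\sqrt{V-\mu}$, and let it rest once it reaches $\{V=\mu\}$. Its action up to time $t$, minus $t\mu$, is at most its Agmon length. This proves the claim.

By (13),
$$Q^{\mathbf g}_\mu(0,0)=\int_{-\infty}^0e^{2\xi/\kappa}p_\kappa(\xi)\,d\xi=\frac\kappa{\sqrt{8\pi}}\,(1+O(\kappa)).$$
Inserting this into (8) and (20) gives (5). The statement for $R_1$ follows from (4). ∎

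Two features of these results are sharp for $V=|x|^2$, $\mu=1$ and $T=0$.

*The error $O(t)$ in (3).* For $a_1\ge-1$ we have
$$-\operatorname{Ai}'(a_1)\ge c\sqrt{1+|a_1|}\,\operatorname{Ai}(a_1)>0 .$$
Hence (1) gives $\partial_\nu\ln K^L_\nu(x_0,x_0)\ge ct/\hbar$ for $\nu\in[\mu,\mu+A\hbar]$, when $A$ is fixed and $\hbar$ is small.

By (21), $\ln K_\nu(x_0,x_0)$ increases by at least $(cA-C)t$ over this interval, provided that $At\le1$. But it is a step function of $\nu$, with at most $A/2+1$ jumps there. For large fixed $A$ and small $t$, one of the jumps is therefore at least $c't$. No approximation that is continuous in the chemical potential can have relative error $o(t)$.

*The range $\hbar^{2/5}$.* Here $d_A=r^{3/2}/3-r^{5/2}/10+O(r^{7/2})$. For the tangent plane, the corresponding distance is $r^{3/2}/3-r^{5/2}/6+O(r^{7/2})$. At $r=\alpha\hbar^{2/5}$, Eq. (5) and its linear analogue give
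$$K_\mu(x_0,x_0)/P(r,g)\to e^{-2\alpha^{5/2}/15}.$$
In edge units the threshold is $\hbar^{-4/15}$. The same exponent is known for unitary random matrix ensembles [8].

## V. Extremal statistics

### A. Tail of the universal density

Let $g\asymp1$ and $r\ge C\hbar^{2/3}$. The time
$$t(r,g)=\min\{\sqrt r/g,\ \hbar/2T\}$$
maximizes $rt-g^2t^3/3$ on $[0,\hbar/2T]$. By (11) and (13),
$$P(r,g)=(8\pi\hbar t)^{-d/2}e^{-2(rt-g^2t^3/3)/\hbar}\ \mathbb E\,F(r-g^2t^2+g\ell\,\Xi_\kappa)\tag{23}$$
for any allowed $t$. At $t=t(r,g)$ the expectation is $\asymp m$, by Lemma 6.

Suppose now that $\hbar,T\to0$, that $r/(T+\hbar^{2/3})\to\infty$, and that $t=t(r,g)\to0$. We claim that
$$P(r+\delta,g+\delta')=\big(e^{-2t\delta/\hbar}+o(1)\big)P(r,g)\qquad\text{for }\delta,\delta'=O(\hbar/t).\tag{24}$$
Use (23) with the same $t$ on both sides. The exponential gives the stated factor. By Lemma 6(i), the change $\delta'$ alters the expectation by $o(m)$. For the shift $\delta$ we pass to a subsequence on which one of the following holds.

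- *$\kappa\to0$.* Then $\delta/\ell\to0$, and the shift changes $p_\kappa$ by $o(1)$ both uniformly and in $L^1$. The expectation changes by $o(m)$.
- *$\kappa$ is bounded below.* Then $t=\hbar/2T$ eventually, and the argument of $F$, divided by $T$, tends to $+\infty$ in probability. The expectation tends to $1$ both before and after the shift.

This proves (24). The second case also gives
$$P(r,g)\sim(T/4\pi\hbar^2)^{d/2}e^{-r/T}\qquad\text{when }r\gg T\gg\hbar^{2/3}.\tag{25}$$

### B. Proof of Theorem 3

Take $\mathcal C=\{|V-U_0|\le2\delta_0\}$, with $\delta_0$ small. We split the sequence into *case A*, where $T\le(\ln1/\hbar)^{-3/2}$, and *case B*, where $T$ is larger.

*Step 1: the chemical potentials $\mu_\pm$.* In case A we have $\mu\to U_0$, so $\mu_+-\mu_-=O(\hbar)$ by (22).

In case B we show that $\mu_+-\mu_-=o(T)$. It suffices that
$$T\mathcal N'(\nu)=\sum_kf(\epsilon_k-\nu)\big(1-f(\epsilon_k-\nu)\big)\to\infty$$
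uniformly for $|\nu-\mu|\le T$.

If $\nu\le\min V$, this sum is at least $\mathcal N(\nu)/2\ge N/2e$. Otherwise $\nu=V(x_1)$ for some $x_1$ in a fixed compact set. Take any fixed finite-dimensional space of test functions, and rescale it to width $\sqrt\hbar$ around $x_1$. By Hölder continuity, its non-zero elements satisfy $\|(H-\nu)\varphi\|<T\|\varphi\|$ for small $\hbar$. So the number of eigenvalues within $T$ of $\nu$ tends to infinity, as required.

*Step 2: the density.* Let $U$ be admissible. Put $r=U-\mu$ and $\bar t=t(r,\bar g)$, so that $\lambda=\hbar/2\bar t=O(T+\hbar^{2/3})$.

On $\{U-C\lambda\le V\le U_++C\lambda\}$ the time (2) is $O(\hbar^{1/4})$. To see this, consider separately $T\ge\hbar^{3/4}$ and $T<\hbar^{3/4}$. Corollary 2(i), Eq. (21) and Step 1 then give
$$K_\nu(x,x)=(1+o(1))\,P\big(V(x)-\mu,|\nabla V(x)|\big),\tag{26}$$
uniformly on this set and for $\nu\in[\mu_-,\mu_+]$.

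*Step 3: the mean number above a level.* We claim that, for fixed $\xi$ and the same $\nu$,
$$\int_{V>U+\xi\lambda}K_\nu(x,x)\,dx=(e^{-\xi}+o(1))\,\mathcal I(U).\tag{27}$$

Move each point $x\in\{V=U\}$ along the field $\nabla V/|\nabla V|^2$ to a point $x_\delta$ with $V(x_\delta)=U+\delta$. Put $g=|\nabla V(x)|$ and $t=t(r,g)\asymp\bar t$. The volume element is $(1+O(\delta))\,dS\,d\delta/g$.

For $\delta=O(\lambda)$, Eqs. (24) and (26) give
$$K_\nu(x_\delta,x_\delta)=(e^{-2t\delta/\hbar}+o(1))P(r,g).$$
For $0\le\delta\le\delta_0$, apply (19) at $x_\delta$ with this same $t$. By (7),
$$S_t(x_\delta)\ge t(U+\delta)-g^2t^3/3-Ct^3\delta-Ct^5 .$$
Comparison with (23) gives $K_\nu(x_\delta,x_\delta)\le Ce^{-t\delta/\hbar}P(r,g)$. By dominated convergence, the region $V\le U+\delta_0$ contributes
$$(1+o(1))\int_{V=U}\frac\hbar{2t}\,e^{-\xi t/\bar t}P(r,g)\,\frac{dS}g .$$

Next, $t/\bar t\to1$ in probability for the weight $P\,dS/g$. If $\bar t^3/\hbar$ stays bounded along a subsequence, then eventually $t=\bar t=\hbar/2T$.

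If instead $\bar t^3/\hbar\to\infty$, compare points with $g\le\bar g-2\varepsilon$ to points with $g\ge\bar g-\varepsilon$. The latter have area bounded below. At the former, the exponential in (23) is smaller by a factor $e^{-c\varepsilon\bar t^3/\hbar}$, whereas $m$ always lies between $c(\hbar/\bar t^3)^{1/2}$ and $1$. So the weight concentrates at $g=\bar g$.

It remains to bound the region $V>U+\delta_0$. Put $s=1/\lambda$. Then $s\to\infty$, $s\le1/T$, and $K_\nu(x,x)\le e^{s\nu}e^{-sH}(x,x)$. The Feynman–Kac formula gives
$$e^{-sH}(x,x)=(4\pi\hbar^2s)^{-d/2}\,\mathbb E\,e^{-s\bar V},$$
where $\bar V$ is the average of $V$ along a Brownian bridge of size $\hbar\sqrt s$ based at $x$.

Outside an event of probability at most $Ce^{-cs/\bar t^2}$, which does not depend on $x$, we have $\bar V\ge U+\delta_0/2$. For each bridge, Jensen's inequality gives $\int e^{-\bar V}dx\le\int e^{-V}dx<\infty$. Writing $e^{-s\bar V}=e^{-\bar V}e^{-(s-1)\bar V}$, we find that the region contributes at most
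$$C(\hbar\bar t)^{-d/2}e^{-s(r+\delta_0/2)} .$$
On the other hand, $m\lambda\ge cs^{-3/2}$ and $rt\le r\bar t+C\bar t^3$. So (23) gives $\mathcal I(U)\ge(\hbar\bar t)^{-d/2}e^{-s(r+o(1))}$. The region is negligible, and (27) follows.

*Step 4: the level $U_*$.* The level $U_+$ is admissible, and $\mathcal I(U_+)\to0$. Indeed, if $T\ge\hbar^{2/3}$, then (23) gives $\mathcal I(U_+)\le CT^{1+d/2}$. If $T<\hbar^{2/3}$, the exponential in (23) is at most $\exp(-c\hbar^{-1/6})$.

In case A, take $U=\mu+A(T+\hbar^{2/3})$, with $A$ large and fixed. Then $\bar t\asymp\min\{\hbar^{1/3},\hbar/T\}$, and
$$\mathcal I(U)\ge c_A(\hbar/\bar t^3)^{1/2}(\hbar\bar t)^{-(d-1)/2}\to\infty .$$
This is where we use that $d\ge2$ or $T\gg\hbar^{2/3}$. Letting $A\to\infty$ slowly gives an admissible level with $\mathcal I\to\infty$.

In case B, the level $U=U_+-\sqrt T$ is admissible. By (25), $\mathcal I(U)\asymp T^{1+d/2}e^{1/\sqrt T}\to\infty$.

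In both cases, continuity of $\mathcal I$ gives $U_*$.

*Step 5: Poisson statistics.* Let $\Omega\subset\{V\ge U\}$, where $U\to U_0$ and $(U-\mu)/(T+\hbar^{2/3})\to\infty$. Put $B_\pm=\mathbf 1_\Omega K_{\mu_\pm}\mathbf 1_\Omega$ and $s=1/(T+\hbar^{2/3})$.

For $x\in\Omega$ and every $x'$, we have $V(x')\ge U-C|x'-x|$. This holds because $V\ge0$ and $V$ is Lipschitz near $\{V=U\}$. Now use $K_\nu\le e^{-s(H-\nu)}$, the Schur test and the Feynman–Kac formula. They give
$$\|B_\pm\|\le e^{-s(U-\mu_+)}\,\mathbb E\exp\Big(C\hbar s^{3/2}\sup_{[0,1]}|\beta|\Big)\to0,$$
where $\beta$ is a standard Brownian motion, since $\hbar s^{3/2}\le1$.

Suppose that $\operatorname{Tr}B_\pm\to\bar n$. Then $\operatorname{Tr}B_\pm^j\to0$ for $j\ge2$. Expanding the determinant in cycles gives $\int_{\Omega^n}\det K_{\mu_\pm}\to\bar n^n$. By Lemma 4, the $n$-th factorial moment of the canonical count also tends to $\bar n^n$. The count is therefore asymptotically Poisson.

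With (26) this proves (b). With (27) and $\Omega=\{V>U_*+\xi\lambda\}$ it proves the Gumbel law. Finally, (27) at $U_+$ shows that the mean number of fermions above $U_+$ tends to zero. ∎

### C. Homogeneous traps at arbitrary temperature

Let $V$ be homogeneous of degree $p>0$, and positive and $C^2$ away from the origin. Every positive level set is then regular. A dilation of space by $\alpha$ maps $(\hbar,T,\mu)$ to $(\hbar\alpha^{-1-p/2},T\alpha^{-p},\mu\alpha^{-p})$.

**Corollary 9.** *For such a trap, any sequence $(N,\hbar,T)$ with $N\to\infty$ can be dilated so that (6) holds with $U_0=1$. For $d\ge2$, Theorem 3 therefore applies with no restriction on the temperature.*

*Proof.* The Feynman–Kac formula and Jensen's inequality give $\operatorname{Tr}e^{-H}\le C\hbar^{-d}$. Hence $N\le Ce^\mu\hbar^{-d}$ whenever $T\le1$.

If $T=0$, dilate to $\mu=1$. If $T>0$, first dilate to $T=1$, so that $\mu+d\ln(1/\hbar)\to\infty$. Then choose $\alpha\to\infty$ with
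$$\alpha^p=\mu+d\ln(1/\hbar)+d(1+p/2)\ln\alpha .$$
After this second dilation, $T\to0$ and $\mu+dT\ln(1/\hbar)=1$.

In both cases $N\le C\hbar^{-d(1-T)}$, which forces $\hbar\to0$. ∎

*The one-dimensional oscillator.* Let $V=x^2$. As in Ref. [1], put $y=2N\hbar/T$ and $x_{\rm edge}^2=2N\hbar$. Define $\mathcal L=\ln[N(e^y-1)/y]$. For every sequence with $N\to\infty$ and $y=o(N^{2/3})$, the rightmost fermion satisfies
$$\Pr\Big[y\,(x_{\max}/x_{\rm edge})^2\le\mathcal L-\tfrac12\ln(4\pi\mathcal L)+\xi\Big]\to e^{-e^{-\xi}}.\tag{28}$$

To prove this, dilate as above. Comparing $\sum_{k\ge0}f(\hbar(2k+1)-\mu)$ with an integral gives $e^{\mu/T}\sim e^y-1$. Hence $Te^{1/T}\sim2e^{\mathcal L}$, and
$$1/T\sim\mathcal L\le y+\ln N .$$
It follows that $T^3/\hbar^2=4TN^2/y^2\to\infty$, so Theorem 3 applies, with $\lambda=T$. By (25), for admissible $U$,
$$\tfrac12\mathcal I(U)\sim(4\pi\mathcal L)^{-1/2}e^{\mathcal L-U/T}.$$
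Equation (27), symmetry and Theorem 3(b) on the positive half-line now give (28).

Formula (28) reduces to the two Gumbel laws of Ref. [1] for $y\gg(\ln N)^2$ and for $y\to0$. It supplies the interpolation between them that was left open there. For fixed $y$, the corresponding limit of the grand canonical kernel is Theorem 1.10 of Ref. [3].

## VI. Discussion and open problems

Outside the edge, a single time $t$ controls the gas. It is the tunnelling time to the Fermi sea, cut off below by $\hbar^{1/3}$ and above by $\hbar/2T$. To leading order, the shape of the trap enters only through the action $S_t$ and the local linear potential. For the outermost fermion, the same competition produces the two scales in $\lambda$.

Several questions remain. We have not treated the bulk or critical points of $V$. At temperatures $T=O(\hbar)$, Theorem 1 covers only a collar, and at a fixed distance from the edge it determines the density only up to a factor $1+O(\sqrt{V-\mu})$. Section IV C shows that this factor can oscillate with $\mu$. We expect it to be governed by the returns of the classical orbit released at rest from $q$, but we have not proved this.

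## Appendix A: The Euclidean propagator near the optimal path

We prove Lemma 5. Put $\mathcal R_X(y)=W(X+y)-W(X)-\nabla W(X)\cdot y$. Its derivatives of order $j\le2$ are bounded by $C|y|^{2-j}$. Define $u^W_x$ like $u_x$, with $H$ replaced by $H_W=-\hbar^2\Delta+W$.

In the Feynman–Kac formula, write the path as $\gamma+B$. Here $\gamma$ is the minimizer starting at $x$, and $B$ is a Brownian motion of variance $2\hbar\sigma$ per coordinate. The Cameron–Martin density is
$$\exp\Big(-\frac1{2\hbar}\int\dot\gamma\cdot dB-\frac1{4\hbar}\int|\dot\gamma|^2d\sigma\Big).$$
Integrate the first term by parts, using $\ddot\gamma=2\nabla W(\gamma)$ and $\dot\gamma(t)=0$. It then cancels the linear term in the expansion of $W$ around $\gamma$. Conditioning on $B_t=\ell\zeta$ gives
$$u^W_x(q_t(x)+\ell\zeta)=(2\pi\ell^2)^{-d/4}e^{-|\zeta|^2/4}\,\mathbb E\,e^{-\Phi},\qquad \Phi=\frac t\hbar\int_0^1\mathcal R_{\gamma(t\sigma)}\big(\ell(\sigma\zeta+\mathsf b_\sigma)\big)\,d\sigma,\tag{A1}$$
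where $\mathsf b$ is $\sqrt2$ times a standard Brownian bridge.

Let $Z=|\zeta|+\sup|\mathsf b|$. Then $\Phi$ and its first two $\zeta$-derivatives are bounded by $Ct^2(1+Z)^2$. The variable $\sup|\mathsf b|$ has Gaussian tails. So, for small $t_0$, the function $\mathbb E\,e^{-\Phi}-1$ and its first two derivatives are bounded by $Ct^2e^{|\zeta|^2/8}$.

In the variable $\zeta=(x-q)/\ell$, the operator in the norm $\|\cdot\|_*$ is $t^2|\zeta|^2-\Delta_\zeta$. By (7), the center $q_t(x)$ differs from $q+z$ by $O(t^2\ell)$. It follows that $v=\chi(u^W_x-G_z)$ satisfies $\|v\|_*\le Ct^2$. Also $\|(1-\chi)u^W_x\|\le Ce^{-c/\ell^2}$.

Finally, $V\ge W$, and the two potentials agree along every path with $\ell Z<\rho$. Thus $u^W_x-u_x$ is non-negative, and it is at most the expression (A1) with the expectation restricted to $Z\ge\rho/\ell$. This restricted expectation is at most $Ce^{-c/\ell^2}e^{|\zeta|^2/8}$. Hence $\|u^W_x-u_x\|\le Ce^{-c/\ell^2}$, which completes the proof. ∎

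## Appendix B: Real-time evolution of a wave packet

We prove Lemma 7. Translate so that $q=0$, and subtract the constant $V(q)$ from all potentials.

*The moving frame.* Solve
$$\dot X=2p,\qquad\dot p=-\nabla W(X),\qquad\dot\vartheta=|p|^2-W(X)$$
with zero initial values. For $|\tau|\le\tau_0$ small,
$$p=-\tau\mathbf a+O(|\tau|^3),\qquad X=-\tau^2\mathbf a+O(\tau^4),\qquad\vartheta=\tfrac23a^2\tau^3+O(|\tau|^5).\tag{B1}$$
In particular $|p|\ge c|\tau|$ and $|X|\le\rho$.

Put $\mathcal D_\tau v(x)=e^{i(\vartheta+p\cdot(x-X))/\hbar}v(x-X)$. Direct substitution shows that $e^{-i\tau H_W/\hbar}v=\mathcal D_\tau v_\tau$, where
$$i\hbar\,\partial_\tau v_\tau=h_\tau v_\tau,\qquad h_\tau=-\hbar^2\Delta+\mathcal R_{X(\tau)} .$$
For $H_{\mathbf a}$ the same formula holds with $\mathcal R=0$ and with no error terms in (B1).

*Propagation of the norm.* Let $\mathcal A=|x|^2-\hbar^2\Delta$. The standard oscillator estimate, rescaled by $\sqrt\hbar$, is
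$$\||x|^2v\|+\hbar\||x|\nabla v\|+\hbar^2\|\Delta v\|+\hbar\|v\|\le C\|\mathcal Av\| .\tag{B2}$$
We also have
$$\frac i\hbar[h_\tau,\mathcal A]=i\hbar\big(2(\nabla\mathcal R-2x)\cdot\nabla+\Delta\mathcal R-2d\big).$$
By (B2), this operator applied to $v$ has norm at most $C\|\mathcal Av\|$. Gronwall's inequality shows that the evolution generated by $h_\tau$, between any two times in $[-\tau_0,\tau_0]$, is uniformly bounded for $\|\cdot\|_*$.

This computation is legitimate for smooth $W$ and Schwartz data. Its constant depends only on $\sup|\nabla^2W|$. The bound therefore extends to the general case by mollification, density and the closedness of $\mathcal A$.

*Overlap.* Up to a phase, $\mathcal D_\tau$ shifts the momentum $\xi=-i\hbar\nabla$ by $p$. Use $|p|^2\le2|\xi|^2+2|\xi-p|^2$ in Fourier space, together with (B2). This gives
$$|\langle v,\mathcal D_\tau\tilde v\rangle|\le C\langle\tau/\eta\rangle^{-2}\|v\|_*\|\tilde v\|_* .\tag{B3}$$
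For $H_{\mathbf a}$ the bound holds at all times, because free evolution preserves the modulus of the Fourier transform. Fourier inversion then bounds the spectral density of a smooth packet by $C\eta/\hbar=C/\ell$.

*Replacing $W$ by $V$.* Let $\chi_1$ equal one on $B(0,2\rho)$ and be supported in $B(0,3\rho)$, where $V=W$. On the support of $\nabla\chi_1$ we have $|x-X|\ge\rho$. So (B2) gives
$$\hbar\|[\Delta,\chi_1]\mathcal D_\tau v_\tau\|\le C\|\mathcal Av_\tau\|\le C\eta^2\|v\|_* .$$
Apply Duhamel's formula to $\chi_1\mathcal D_\tau v_\tau$, and use $\chi_1v=v$. We obtain
$$|\langle v,(e^{-i\tau H/\hbar}-e^{-i\tau H_W/\hbar})v\rangle|\le C|\tau|\eta^2\|v\|_*^2 .\tag{B4}$$
Since $\eta^2\le2$, Eqs. (B3) and (B4) prove (14).

*Smooth packets.* Let $v^0_\tau=e^{i\tau\hbar\Delta}v$. Its profile is $\varphi_\tau=e^{i(\tau/t)\Delta}\varphi$. For every derivative $\partial^k$ and every $j$, it satisfies
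$$\||\zeta|^j\partial^k\varphi_\tau\|\le C(1+|\tau|/t)^j .$$
Since $t+|\tau|$ is bounded, it follows that $\|\mathcal Rv^0_\tau\|_*\le C\ell^2(1+|\tau|/t)^2$. Duhamel's formula in the norm $\|\cdot\|_*$ gives $\|v_\tau-v^0_\tau\|_*\le C\omega(\tau)$. By (B3), replacing $v_\tau$ by $v_\tau^0$ therefore costs $C\omega(\tau)\langle\tau/\eta\rangle^{-2}$.

It remains to remove the error terms in (B1). We have
$$\langle v,\mathcal D_\tau v^0_\tau\rangle=e^{i\vartheta/\hbar}\int\overline{\hat\varphi(k)}\,e^{-ik\cdot X/\ell-i(\tau/t)|k-p/\eta|^2}\,\hat\varphi(k-p/\eta)\,dk .$$
The derivatives of this expression in $\vartheta$, $X$ and $p$ are bounded by $C\langle p/\eta\rangle^{-4}$ times $1/\hbar$, $1/\ell$ and $(1+|\tau|/t)/\eta$, respectively. Along the segment joining the true parameters to the linear ones, $|p|\ge c|\tau|$. The change is therefore at most
$$C\langle\tau/\eta\rangle^{-4}\Big[\frac{|\tau|^5}\hbar+\frac{\tau^4}\ell+\frac{|\tau|^3}\eta\Big(1+\frac{|\tau|}t\Big)\Big]\le C\omega(\tau)\langle\tau/\eta\rangle^{-2}.$$
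Here we used $\hbar=t\eta^2$, $\ell=t\eta$ and $\tau^2\le\omega(\tau)$. Together with (B4), this proves (15). ∎
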